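# An Exponential Separation between (Variance-Reduced) Policy Gradient and Natural Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can policy gradient (PG) methods, helped by variance reduction, momentum or second derivatives, match the global convergence of natural PG (NPG)? The standard positive answers assume a uniformly positive definite Fisher matrix, and this assumption was recently shown to make them vacuous. We show that the answer is no. Our problems have log-linear policies, zero compatible function approximation error and good coverage, and NPG solves them with polynomially many trajectories. In contrast: i) there are two-action linear MDPs with effective horizon $H$ and optimal value at least $0.99$ on which every method that uses only the return and its derivatives needs $e^{\Omega(\sqrt H)}$ queries or accuracy $e^{-\Omega(\sqrt H)}$ to exceed $0.01$, whatever its policy class; ii) the cost of reaching accuracy $\varepsilon$ in this model is $\exp(\tilde\Theta(\sqrt{H/\varepsilon}))$, with a new algorithm giving the upper bound; iii) every method that trains the log-linear policy from baseline-free REINFORCE or GPOMDP estimates needs exponentially many trajectories, and under the Learning with Errors assumption no other architecture runs in polynomial time.

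## 1 Introduction

Policy gradient (PG) methods [22, 2] treat reinforcement learning as stochastic optimization of the expected return $J$. This view makes many optimization tools available, including variance reduction [23], momentum [7] and second-order steps [14]. Natural PG (NPG) [10] instead multiplies the gradient by the inverse Fisher information matrix. It converges globally when the score function can represent the advantage function and the data cover an optimal policy [1].

It is natural to ask whether the Fisher matrix is just one preconditioner among many. Liu, Zhang, Başar and Yin [13] gave evidence that it is. Assuming that this matrix is uniformly positive definite, they proved polynomial global guarantees for PG and variance-reduced PG, comparable to those of NPG. Later work improved the rates [24, 14, 7, 17].

Naskar et al. [18] recently showed that under these assumptions *every* policy in the class already meets the final error bound. Guarantees for NPG survive without the uniform Fisher assumption [1, 18]. This reopens the question for PG: does some variant have a polynomial global guarantee under compatibility and coverage alone?

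**Contributions.** We answer this question negatively for two broad classes of methods, defined by the information they use and not by their update rule.

- For methods that use the return and its derivatives, we prove an exponential lower bound that holds for every policy class. All policies in the hard problems have the same state distribution, so exploration plays no role.
- We give an algorithm that matches this bound up to a logarithmic factor in the exponent.
- For methods that use the sampled estimators of [13, 23, 7], we prove an unconditional exponential lower bound for log-linear policies. We also prove a cryptographic lower bound for arbitrary architectures.

| Information used | Policies allowed | Cost | Theorem |
|---|---|---|---|
| Gradient and Fisher matrix (NPG) | log-linear | polynomial | 4.5 |
| Return and its derivatives | arbitrary | $\exp(\tilde\Theta(\sqrt{H/\varepsilon}))$ | 4.6, 4.7 |
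| Rewarded trajectories | log-linear | $\exp(\Omega(d))$ | 4.9 |
| Rewarded trajectories | arbitrary circuits | superpolynomial time under LWE | 4.11 |

*Table 1: Cost of finding an $\varepsilon$-optimal policy with zero approximation error. Here $H=1/(1-\gamma)$ and $d$ is the feature dimension.*

**Related Work.**

**Lower Bounds for PG.** Agarwal et al. [1] give a chain MDP in which derivatives of $J$ are exponentially small. The cause is a lack of coverage, which also defeats sample-based NPG. Li et al. [12] show that plain gradient ascent on tabular softmax policies can take exponential time despite coverage. Mei et al. [15] give different convergence conditions for plain PG and NPG in log-linear bandits. These two results concern particular update rules. Lower bounds for finding stationary points are studied in [19]. To our knowledge, no earlier result separates NPG from all optimizers of the return. Entropy-regularized objectives, as in [4], lie outside our models.

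**Learning from Correlations.** The closest technical precedent is Feldman's lower bound for learning conjunctions from correlational queries [8]. It has the form $n^{\Omega(\log(1/\varepsilon))}$ and was applied to Massart noise in [3]. We borrow his idea of choosing the input distribution so that it cancels the informative Fourier coefficients of the target. Comparing gradients across random targets is also the method of [25]. Hiding a direction behind polynomial features appears in [5], and its combination with Learning with Errors (LWE) appears in [6]. The mechanism of Theorem 4.9 is an extreme form of the interference discussed in [20]. Our upper bound uses the conservative updates of [11].

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider finite MDPs with discount $\gamma\in[0,1)$, initial distribution $\rho$, and at most $|\mathcal A|$ actions per state, where $|\mathcal A|\ge2$. Rewards lie in $[0,1]$ and may be random. Transition probabilities may sum to less than one, and the missing mass ends the episode. Let $H=1/(1-\gamma)$.

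We multiply all returns by $1-\gamma$. Thus $Q^\pi$, $V^\pi$ and $J(\pi)=\mathbb E_\rho V^\pi$ lie in $[0,1]$. Write $A^\pi=Q^\pi-V^\pi$ and $J^\star=\max_\pi J(\pi)$.

Let $m^\pi(s)=\sum_t\gamma^t\,\mathbb P(s_t=s)$. Its total mass $|m^\pi|$ lies in $[1,H]$, and $d^\pi=m^\pi/|m^\pi|$ is the state distribution of $\pi$. The performance difference lemma [11] states that

$$J(\pi')-J(\pi)=\sum_s m^{\pi'}(s)\sum_a(\pi'-\pi)(a|s)\,Q^\pi(s,a).\tag{1}$$

Hence the derivative of $J((1-\alpha)\pi+\alpha\pi')$ at $\alpha=0$ is

$$DJ(\pi;\pi')=\sum_s m^{\pi}(s)\sum_a(\pi'-\pi)(a|s)\,Q^\pi(s,a).\tag{2}$$

### 2.2 (Natural) Policy Gradient Methods

A known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ is defined on a fixed universe of states. The unknown MDP uses a subset of these states. Log-linear policies are $\pi_\theta(a|s)\propto e^{\theta^\top\phi(s,a)}$. Their score $\psi_\theta=\nabla\log\pi_\theta$ satisfies $\|\psi_\theta\|\le2$ and $\|\nabla\psi_\theta\|\le1$, so the smoothness assumptions of [13] hold with absolute constants.

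Up to normalization, the GPOMDP estimator of $\nabla J$ is

$$\sum_h\Big(\sum_{t\le h}\psi_\theta(s_t,a_t)\Big)\gamma^h r_h.\tag{3}$$

Let $F(\theta)=H^{-1}\sum_{s,a}m^{\pi_\theta}(s)\pi_\theta(a|s)\psi_\theta\psi_\theta^\top$ be the Fisher matrix. NPG starts at $\theta^0=0$ and sets $\theta^{k+1}=\theta^k+\eta w^k$. The direction $w^k$ approximately minimizes the compatible loss at $\theta=\theta^k$:

$$L_\theta(w)=\frac1H\sum_{s,a}m^{\pi_\theta}(s)\pi_\theta(a|s)\big(A^{\pi_\theta}-w^\top\psi_\theta\big)^2=w^\top F(\theta)w-\frac2Hw^\top\nabla J(\theta)+\text{const}.\tag{4}$$

## 3 Policy Gradient Methods without the Fisher Matrix

We use two models. In both, a method may be randomized and adaptive. Its computation is unlimited unless stated otherwise.

**Definition 3.1.** A *return oracle of accuracy $\tau$* receives any two policies $\pi,\pi'$. It answers with $J(\pi)$ and $DJ(\pi;\pi')$, each perturbed by independent noise uniform on $[-\tau,\tau]$.

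Take any parametrization, such as a neural network, whose score is bounded by $G$. Then $\pi'=\pi_\theta(1+\partial_i\log\pi_\theta/G)$ is a policy, and $\partial_iJ=G\cdot DJ(\pi_\theta;\pi')$. The oracle therefore supplies unbiased gradients with error at most $G\tau$ per coordinate. For smooth parametrizations, finite differences give Hessians. A lower bound for exponentially small $\tau$ thus applies to every such optimizer of $J$ that tolerates exponentially small errors.

**Definition 3.2.** A method is *reward-driven* if it interacts with the MDP as follows. It submits a policy, and one trajectory is sampled. It receives the whole trajectory if some reward on it is nonzero, and the symbol $\perp$ otherwise.

The estimator (3) vanishes when all rewards are zero. So do REINFORCE and the importance-weighted and Hessian versions of both. Hence stochastic PG and SRVR-PG [13, 23] are reward-driven for every stepsize and batch size. The same holds for the methods of [7, 14] and for Adam, when run on these estimators. NPG is not reward-driven, because unrewarded trajectories contribute to $F(\theta)$.

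Our upper bound uses the following local search. Given $\chi(s,a,a')\in[0,1]$, let $\pi^\chi$ be the policy that draws $a\sim\pi(\cdot|s)$ and a uniform action $a'$, then plays $a'$ with probability $\chi(s,a,a')$ and $a$ otherwise. By (2), $DJ(\pi;\pi^\chi)$ is linear in $\chi$. Put $\Delta=\phi(s,a)-\phi(s,a')$, and let $p_k$ be the polynomial of degree $2k$ in Lemma A.2.

> **Algorithm 1 (Polynomial local search).** Inputs: $k,B,\Lambda,\zeta$. Let $\chi_w=p_k(w^\top\Delta)/\Lambda$, and start from the uniform policy $\pi$.
>
> 1. For each monomial $\mu$ of degree at most $2k$ in $\Delta/2$, query $DJ(\pi;\pi^{\mu_+})$ and $DJ(\pi;\pi^{\mu_-})$, where $\mu_\pm=\max(\pm\mu,0)$.
> 2. Combine the answers linearly into an estimate $\hat\Gamma(w)$ of $DJ(\pi;\pi^{\chi_w})$. Let $\hat w$ maximize $\hat\Gamma$ over $\|w\|\le B$.
> 3. If $\hat\Gamma(\hat w)<\zeta/2$, return $\pi$.
> 4. Otherwise set $\pi\leftarrow(1-\alpha)\pi+\alpha\pi^{\chi_{\hat w}}$ with $\alpha=\zeta/(16H^2)$, and go to step 1.

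## 4 Theoretical Results

The following assumptions make a problem easy, so imposing them strengthens the lower bounds. Fix a deterministic optimal policy $\pi^\star$ and constants $B,C\ge1$.

**Assumption 4.1 (compatibility).** For every policy $\pi$ there is a $w_\pi$ with $\|w_\pi\|\le B$ such that, at every state of the MDP,
$$Q^\pi(s,a)-Q^\pi(s,a')=w_\pi^\top\big(\phi(s,a)-\phi(s,a')\big).$$

**Assumption 4.2 (coverage).** $d^{\pi^\star}\le C\,d^\pi$ for every policy $\pi$.

**Assumption 4.3 (no misleading advantages).** $A^\pi(s,\pi^\star(s))\ge0$ for all $\pi$ and $s$.

We call a problem *$(B,C)$-benign* if all three hold. Assumption 4.1 gives $A^{\pi_\theta}=w_{\pi_\theta}^\top\psi_\theta$. Together with Assumption 4.2, it implies $\varepsilon_{\rm bias}=0$ in the sense of [13].

### 4.1 A General Framework for Lower Bounds

Our unconditional lower bounds use a standard coupling argument.

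**Proposition 4.4.** Let $v$ be a random index of a problem with return $J_v$ and oracle $O_v$. Let $O_0$ be an oracle that does not depend on $v$. Suppose that

- for each fixed query, the total variation distance between the answers of $O_v$ and $O_0$ has expectation at most $\alpha$;
- for each fixed admissible output $\pi$, we have $\mathbb P_v(J_v(\pi)>j)\le\beta$.

Then a method making $T$ queries to $O_v$ outputs a policy with $J_v>j$ with probability at most $T\alpha+\beta$.

*Proof.* Run the method against $O_0$. The queries and output of this run are independent of $v$. Couple each answer maximally with that of $O_v$ until the first disagreement. Each step produces the first disagreement with probability at most $\alpha$. If there is none, the two runs have the same output. ∎

### 4.2 Global Convergence and Separation Results

We first confirm that NPG solves benign problems. This adapts the regret argument of [1] to fully on-policy sampling. We make no attempt to optimize the polynomial.

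**Theorem 4.5.** On a $(B,C)$-benign problem, take
$$K=\Big\lceil\big(2HB(1+\log|\mathcal A|)/\varepsilon\big)^2\Big\rceil,\qquad \eta=\frac1{B\sqrt K},\qquad N=\Big\lceil\big(768\,|\mathcal A|KCH^3/\varepsilon^2\big)^2\Big\rceil.$$
Compute each $w^k$ by $N$ steps of projected SGD on (4), with one on-policy trajectory per step. Then
$$J^\star-\frac1K\sum_{k<K}\mathbb E J(\theta^k)\le\varepsilon.$$
The same bound holds if $w^k$ minimizes (4) over $\|w\|\le B$ using $F$ and $\nabla J$ with entrywise error at most $2/(d\sqrt N)$.

Our main result is that the Fisher matrix cannot be removed from the last statement.

**Theorem 4.6.** There is an absolute constant $n_0$ such that the following holds. Let $\varepsilon\in(0,1]$, and let $n$ be even with $n_0\le n\le10^{-4}\sqrt{(H-1)/\varepsilon}$. There is a family of $(2,1)$-benign problems with two actions and $d=n^2+1$, whose rewards and transitions are linear in $\phi$, and which satisfy
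$$J^\star\ge1-\varepsilon/100.$$
Suppose a method makes at most $2^{n/20}$ queries to a return oracle of accuracy $\tau\ge2^{-n/20}$ and outputs any policy $\hat\pi$. On a uniformly random member of the family, with probability at least $1-2^{-n/10}$,
$$J(\hat\pi)\le\frac1{1+100\varepsilon}.$$

For $\varepsilon=1$, the two bounds give $J^\star\ge0.99$ and $J(\hat\pi)<0.01$. For $\varepsilon\le0.98$, they show that $\hat\pi$ is not $\varepsilon$-optimal.

The hard problem is a survival task. A safe action ends the episode at a small fixed rate. A risky action is harmless on a hidden hyperplane and dangerous away from it. Almost all of the state distribution lies on the hyperplane. The remaining mass is arranged so that, in the return of any fixed policy, the dependence on the hyperplane cancels almost exactly. The Fisher matrix does not weight states by their advantage, and no such cancellation occurs in it.

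The exponent in Theorem 4.6 is essentially optimal.

**Theorem 4.7.** Let Assumptions 4.1 and 4.2 hold, let $\varepsilon\in(0,1]$, and put $k=\lceil\sqrt{C|\mathcal A|H/\varepsilon}\,\rceil$. For suitable $\Lambda$ and $\zeta$, Algorithm 1 returns an $\varepsilon$-optimal policy after $(kBd)^{O(k)}$ queries to a return oracle of accuracy $(kBd)^{-O(k)}$.

**Remark 4.8.** Define the cost of a method as the larger of its query count and $1/\tau$. Consider two-action $(2,1)$-benign problems with $H\ge2$ and $H/\varepsilon\le d\le\mathrm{poly}(H/\varepsilon)$. By Theorems 4.6 and 4.7, their optimal cost is $\exp(\tilde\Theta(\sqrt{H/\varepsilon}))$. By Theorem 4.5, access to $F$ makes it polynomial. Some oracle noise is needed, since in our construction the exact gradient contains an exponentially small trace of the hyperplane.

We next turn to the actual sampling noise.

**Theorem 4.9.** For each $n\ge8$ there is a family of $(O(n^2),O(n^2))$-benign problems with deterministic transitions, $d=2n$, $|\mathcal A|=2n+1$, $H=100(n+1)$ and $J^\star\ge0.99$, with the following property. Suppose a reward-driven method samples $T$ trajectories of log-linear policies and outputs a log-linear policy $\hat\pi$. On a uniformly random member of the family,
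$$\mathbb P\big(J(\hat\pi)>0.01\big)\le3(T+1)e^{-n/8}.$$

In particular, stochastic PG and SRVR-PG need $e^{\Omega(d)}$ trajectories for every choice of their parameters.

The family in Theorem 4.9 becomes easy if other policies are allowed. Our last result rules out this remedy in general, under a standard assumption.

**Assumption 4.10 (LWE with sign secrets).** There are a polynomially bounded modulus $q=q(n)\ge100n$ and an integer noise distribution supported on $[-q/100,q/100]$ with the following property. Draw $v\in\{\pm1\}^n$ uniformly. No polynomial-time algorithm can distinguish, with constant advantage for all large even $n$, between independent samples $(u,\langle u,v\rangle+e\bmod q)$ and uniform samples. Here $u$ is uniform in $\mathbb Z_q^n$ and $e$ is noise.

For reductions from ordinary LWE to sign secrets, see [16, 9].

**Theorem 4.11.** Consider $(1,1)$-benign problems with two actions, $\gamma=0$ and $d=n^2+1$. Under Assumption 4.10, no polynomial-time reward-driven method finds an $n^{-15}$-optimal policy with probability $2/3$ on all of them. This holds even if the method may run and output arbitrary policies, given as randomized circuits.

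**Remark 4.12 (scope).** A baseline does not change the mean of a gradient estimator, so it does not help in Theorem 4.6. A baseline that is nonzero on unrewarded trajectories does fall outside Definition 3.2. This exclusion is necessary: in a one-step problem, $(r-b)\psi_\theta$ then reveals the score, and unrestricted post-processing can run NPG. Methods that differentiate an entropy or KL term, or fit a critic by regression, also use information outside both models.

## 5 Concluding Remarks

Compatibility and coverage give no polynomial global guarantee for methods that only optimize the return, with or without variance reduction. The Fisher matrix carries information that derivatives of the return cannot supply at subexponential cost. Positive results for PG must therefore assume more, or use a further statistic of the state distribution.

Two questions remain open. One is whether the $2^{\Omega(\sqrt d)}$ bound for arbitrary policies can be raised to $2^{\Omega(d)}$. The other is whether the dependence on $C$ and $|\mathcal A|$ in Theorem 4.7 is optimal.

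---

# Supplementary Materials

## A Helper Lemmas

In this section, $\pi$ denotes the usual constant.

**Lemma A.1.** For $j\in\mathbb Z$, let
$$b(j)=\frac3\pi\int_{\pi/3}^{2\pi/3}\cos(\omega j)\,d\omega,\qquad f(j)=1-2b(j).$$

(a) We have $f(0)=-1$, and $0<f(j)\le3$ for $j\ne0$.

(b) Let $n$ be even, and let $z,v$ be independent and uniform on $\{\pm1\}^n$. For $g:\{\pm1\}^n\to[-1,1]$, put $\beta_v(g)=\mathbb E_z[g(z)\,b(\langle v,z\rangle/2)]$. Then $\mathbb E_v|\beta_v(g)|\le(3/4)^{n/2}$.

*Proof.* (a) Clearly $b(0)=1$ and $|b|\le1$. For $j\neq0$,
$$b(j)=\frac6{\pi j}\cos\frac{\pi j}2\,\sin\frac{\pi j}6.$$
This is zero for odd $j$ and negative for $|j|=2$. For $|j|\ge4$ it is at most $6/(4\pi)<1/2$.

(b) Fix $\omega\in[\pi/3,2\pi/3]$. Put $c=\cos(\omega/2)$ and $s=\sin(\omega/2)$, so that $c^2,s^2\le3/4$. Since $e^{i\omega\langle v,z\rangle/2}=\prod_l(c+is\,v_lz_l)$,
$$\mathbb E_z\big[g(z)e^{i\omega\langle v,z\rangle/2}\big]=\sum_{S\subseteq[n]}\hat g(S)\,c^{n-|S|}(is)^{|S|}\prod_{l\in S}v_l,$$
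where $\hat g(S)=\mathbb E_z[g(z)\prod_{l\in S}z_l]$. By Parseval's identity in $v$, the expected squared modulus of this sum is at most $(3/4)^n\sum_S\hat g(S)^2\le(3/4)^n$. Apply Cauchy–Schwarz, take real parts, and average over $\omega$. ∎

**Lemma A.2.** For $k\ge1$, let $y_j=\sin^2\frac{j\pi}{2k+1}$ and $p_k(y)=\prod_{j=1}^k(1-y/y_j)^2$. Then:

- $p_k(y)\ge1$ for $y\le0$;
- $y\,p_k(y)\le1/(4k^2)$ for $y\in[0,1]$;
- $y_j\ge1/(3k^2)$ for $1\le j\le k$.

*Proof.* The first claim is immediate. For the second, use the Chebyshev polynomial identity that makes $\sin((2k+1)t)/((2k+1)\sin t)$ a polynomial of degree $k$ in $\sin^2t$. This polynomial equals $1$ at $0$ and has roots $y_1,\dots,y_k$, so its square is $p_k$. Thus, at $y=\sin^2t$,
$$y\,p_k(y)=\frac{\sin^2((2k+1)t)}{(2k+1)^2}.$$
Finally, $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives $y_j\ge4/(2k+1)^2\ge1/(3k^2)$. ∎

## B Proof of Theorem 4.5

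**Solving the subproblem.** Draw independent times $t,t'$, each equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$, and run $\pi_\theta$. Let $\psi=\psi_\theta(s_t,a_t)$ and $\hat Q=r_{t+t'}$, each taken to be zero if the episode has already ended.

The score has conditional mean zero, so $2(w^\top\psi-\hat Q)\psi$ is unbiased for $\nabla L_\theta(w)$. Its norm is at most $12B$ when $\|w\|\le B$.

We use the following standard bound [21, Ch. 14]. For a convex function on the ball of radius $B$ with unbiased gradient estimates of norm at most $R$, run $N$ projected SGD steps from $0$ with stepsize $B/(R\sqrt N)$. The average iterate has expected excess loss at most $BR/\sqrt N$. By Assumption 4.1 the minimum of $L_\theta$ on the ball is zero, so
$$\mathbb E L_{\theta^k}(w^k)\le12B^2/\sqrt N.\tag{5}$$

In the oracle version, entrywise errors $\tau$ change (4) by at most $3dB^2\tau$ on the ball. Hence $L_{\theta^k}(w^k)\le6dB^2\tau$, and (5) holds again.

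**Bounding the advantage at one state.** Write $\pi_k=\pi_{\theta^k}$, and let $e_k(s)\ge0$ be given by
$$e_k(s)^2=\mathbb E_{a\sim\pi_k(\cdot|s)}\big[(A^{\pi_k}(s,a)-w^{k\top}\psi_{\theta^k}(s,a))^2\big].$$
Fix $s$ and put $a^\star=\pi^\star(s)$. Smoothness of $\log\pi_\theta$ gives
$$\log\frac{\pi_{k+1}(a^\star|s)}{\pi_k(a^\star|s)}\ge\eta A^{\pi_k}(s,a^\star)-\frac{\eta\, e_k(s)}{\sqrt{\pi_k(a^\star|s)}}-\frac1{2K}.\tag{6}$$

Call $s$ *good* if $4\eta\sqrt{|\mathcal A|}\sum_{k<K}e_k(s)\le1$. At a good state, $\pi_k(a^\star|s)\ge1/(4|\mathcal A|)$ for all $k\le K$. Indeed, suppose this holds up to step $k$. Summing (6) and using Assumption 4.3 gives $\log\pi_{k+1}(a^\star|s)\ge-\log|\mathcal A|-1$, which continues the induction.

Summing (6) over all $k<K$ now shows that, at a good state,
$$\eta\sum_{k<K}A^{\pi_k}(s,a^\star)\le1+\log|\mathcal A|.$$

**Averaging over states.** Draw $s\sim d^{\pi^\star}$ independently of the algorithm. By (5) and Assumption 4.2, $\mathbb E\,e_k(s)^2\le12CHB^2/\sqrt N$. By Markov's inequality, $s$ fails to be good with probability at most $4\sqrt{12|\mathcal A|KCH}\,N^{-1/4}$. Advantages are at most $1$, so (1) gives
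$$J^\star-\frac1K\sum_{k<K}\mathbb EJ(\theta^k)\le\frac{HB(1+\log|\mathcal A|)}{\sqrt K}+\frac{4H\sqrt{12|\mathcal A|KCH}}{N^{1/4}}\le\varepsilon.\qquad∎$$

## C Proof of Theorem 4.6

**The problems.** Set
$$\delta=4\cdot10^{-6},\qquad x=200\varepsilon,\qquad\lambda=\frac{x}{(H-1)\delta}.$$
The upper bound on $n$ gives $\lambda\le4/n^2$.

The states are $z\in\{\pm1\}^n$, and the problems are indexed by $v\in\{\pm1\}^n$. Write $U=\langle v,z\rangle/2$, an integer in $[-n/2,n/2]$. Define
$$\rho_v(z)=\frac{2^{-n}}Z\cdot\frac{f(U)}{U^2-\delta}.$$
This is positive by Lemma A.1(a). The normalizer $Z$ does not depend on $v$.

Let $P_j$ be the probability that $U=j$ for uniform $z$. Then $P_j\le P_0$, $P_0\ge1/(n+1)$ and $Z\ge P_0/\delta$. Therefore
$$\rho_v(U\ne0)\le3\delta\sum_{j\ne0}\frac1{j^2-1/4}=12\delta.\tag{7}$$

The initial state has law $\rho_v$, and every step earns reward $1$. After action $a$, the episode ends with probability $\ell(z,a)$, where
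$$\ell(z,\mathrm{safe})=\lambda\delta,\qquad\ell(z,\mathrm{risky})=\lambda U^2\le1.$$
Otherwise the next state is drawn afresh from $\rho_v$. Viewing matrices as vectors, the features are
$$\phi(z,\mathrm{safe})=(1,0)/\sqrt2,\qquad\phi(z,\mathrm{risky})=(1,\,zz^\top/n)/\sqrt2.$$

**Verifying the assumptions.** Let $W=\lambda n\,(vv^\top/4-\delta I/n)$. Then $\|W\|_F\le\lambda n^2/4\le1$, and
$$\ell(z,\mathrm{risky})-\ell(z,\mathrm{safe})=\lambda(U^2-\delta)=\langle W,zz^\top/n\rangle.$$
So rewards and transitions are linear in $\phi$. Also
$$Q^\pi(z,a)=1-\gamma+\gamma(1-\ell(z,a))J(\pi).$$
This gives Assumption 4.1 with $B=2$. The action with the smaller $\ell$ maximizes $Q^\pi$ for every $\pi$. By (1), choosing it is optimal, and Assumption 4.3 holds. Every policy has $d^\pi=\rho_v$, so $C=1$.

**The return.** Let $X_v(\pi)=(H-1)\,\mathbb E_{z\sim\rho_v,a\sim\pi}\,\ell(z,a)\ge0$. Summing a geometric series gives
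$$J_v(\pi)=\frac1{1+X_v(\pi)},\qquad DJ_v(\pi;\pi')=-\frac{X_v(\pi')-X_v(\pi)}{(1+X_v(\pi))^2}.\tag{8}$$
The optimal policy is risky exactly when $U=0$. By (7), $X_v(\pi^\star)\le12\delta x\le\varepsilon/100$, so $J^\star\ge1-\varepsilon/100$.

For a general policy, let $h(z)=\pi(\mathrm{risky}|z)$. The factor $U^2-\delta$ cancels the denominator of $\rho_v$, so
$$X_v(\pi)=x+\kappa\,\mathbb E_z[h(z)f(U)]=X_0(\pi)-2\kappa\beta_v(h).\tag{9}$$
Here $z$ is uniform, $\kappa=x/(\delta Z)\le(n+1)x$, and $X_0(\pi)=x+\kappa\,\mathbb E_zh$ does not depend on $v$.

**Comparing the oracles.** Let $O_0$ answer by (8) with $X_0$ in place of $X_v$, adding the same noise. Fix a query $(\pi,\pi')$ with risky probabilities $h,h'$.

On $X\ge0$, the function $(1+X)^{-1}$ is $1$-Lipschitz, while $(1+X)^{-2}$ is $2$-Lipschitz and at most $1$. Also $|X_0(\pi')-X_0(\pi)|\le\kappa$. So (9) gives
$$|J_v-J_0|+|DJ_v-DJ_0|\le(2\kappa+4\kappa^2)|\beta_v(h)|+2\kappa|\beta_v(h'-h)|.$$
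Shifting the uniform law on $[-\tau,\tau]$ by $t$ changes it by at most $|t|/(2\tau)$ in total variation. By Lemma A.1(b), the first condition of Proposition 4.4 holds with
$$\alpha=2\kappa(1+\kappa)(3/4)^{n/2}/\tau.$$

**Bounding the output.** If $J_v(\pi)>1/(1+100\varepsilon)$, then $X_v(\pi)<x/2$. Since $X_0(\pi)\ge x$, equation (9) forces $\beta_v(h)>1/(4(n+1))$. For fixed $\pi$, this has probability at most $\beta=4(n+1)(3/4)^{n/2}$.

Finally, $\kappa\le200(n+1)$, $T/\tau\le2^{n/10}$ and $(3/4)^{1/2}<2^{-0.207}$. Hence $T\alpha+\beta=O(n^2)\,2^{-0.107n}$, which is at most $2^{-n/10}$ for $n\ge n_0$. ∎

## D Proof of Theorem 4.7

Take
$$\Lambda=(1+6k^2B\sqrt d)^{2k},\qquad\zeta=\frac{\varepsilon}{2C|\mathcal A|H\Lambda},\qquad\tau\le\zeta/8.$$

**Accuracy of the estimates.** The coordinates of $\Delta/2$ lie in $[-1,1]$. Let $\|w\|\le B$. By Lemma A.2, each factor $1-w^\top\Delta/y_j$, as a polynomial in these coordinates, has coefficient $\ell_1$-norm at most $1+6k^2B\sqrt d$. This norm is submultiplicative, so $\chi_w$ has coefficient $\ell_1$-norm at most $1$.

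It follows that $\chi_w\in[0,1]$. It also follows that, simultaneously for all such $w$,
$$|\hat\Gamma(w)-DJ(\pi;\pi^{\chi_w})|\le2\tau\le\zeta/4.$$

**Number of queries.** Let $\pi_\alpha=(1-\alpha)\pi+\alpha\pi'$. By coupling, the laws of $s_t$ under $\pi$ and $\pi_\alpha$ differ by at most $2t\alpha$ in $\ell_1$. So $\|m^{\pi_\alpha}-m^\pi\|_1\le2\alpha H^2$. Then (1) and (2) give
$$J(\pi_\alpha)-J(\pi)\ge\alpha\,DJ(\pi;\pi')-2\alpha^2H^2.$$
Each update has $DJ\ge\zeta/4$, so it increases $J$ by at least $\zeta^2/(128H^2)$.

There are thus at most $1+128H^2/\zeta^2$ rounds, each with at most $2(d+1)^{2k}$ queries. Since $H\le k^2$ and $1/\zeta\le2k^2\Lambda$, the query count and the accuracy are as claimed.

**Quality of the output.** Let $\pi$ be the returned policy. Draw $s\sim d^\pi$, $a\sim\pi(\cdot|s)$ and a uniform action $a'$. Put
$$y=Q^\pi(s,a)-Q^\pi(s,a')=w_\pi^\top\Delta\in[-1,1].$$
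By (2) and the stopping rule,
$$-|m^\pi|\,\mathbb E[y\,p_k(y)]/\Lambda=DJ(\pi;\pi^{\chi_{w_\pi}})\le\zeta.$$
Since $|m^\pi|\ge1$, Lemma A.2 gives
$$\mathbb E[y_-]\le\mathbb E[y_-\,p_k(y)]\le\mathbb E[y_+\,p_k(y)]+\Lambda\zeta\le\frac1{4k^2}+\Lambda\zeta.$$
With probability at least $1/|\mathcal A|$, the action $a'$ maximizes $Q^\pi(s,\cdot)$. Therefore $\mathbb E_{s\sim d^\pi}\max_aA^\pi(s,a)\le|\mathcal A|\,\mathbb E[y_-]$. By (1) and Assumption 4.2,
$$J^\star-J(\pi)\le HC|\mathcal A|\Big(\frac1{4k^2}+\Lambda\zeta\Big)\le\varepsilon.\qquad∎$$

## E Proof of Theorem 4.9

**The problems.** Problem $v\in\{\pm1\}^n$ has a gate state $g_v$, corridor states $c_1,\dots,c_n$, and a goal $c_{n+1}$.

- At $g_v$, the action *enter* leads to $c_1$. The other $2n$ actions $(i,\pm)$ end the episode.
- At $c_h$ with $h\le n$, the action *go* leads to $c_{h+1}$, and *quit* ends the episode.
- The goal is absorbing, with one action and reward $1$. All other rewards are zero.

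The initial distribution puts mass $0.995$ on $g_v$ and spreads the rest uniformly over $c_1,\dots,c_{n+1}$. Thus $J^\star\ge\gamma^{n+1}\ge0.99$.

The nonzero features, in $\mathbb R^n\times\mathbb R^n$, are
$$\phi(c_h,\mathrm{go})=(e_h,0),\qquad\phi(g_v,\mathrm{enter})=(-\mathbf 1,\;v/n),\qquad\phi(g_v,(i,\pm))=\big(0,\;\pm(e_i-v_iv/n)\big).$$
Dividing them by $\sqrt{n+1}$ gives $\|\phi\|\le1$ and leaves the policy class unchanged. We compute with the unscaled features.

**Verifying the assumptions.** Let $q_h=\gamma V^\pi(c_{h+1})\in[0,1]$ for $0\le h\le n$. The $Q$-value of *enter* is $q_0$, that of *go* at $c_h$ is $q_h$, and all terminating actions have value $0$. These values equal $w^\top\phi$ for
$$w=\Big((q_1,\dots,q_n),\ \big(\textstyle\sum_{h=0}^nq_h\big)v\Big).$$
After rescaling, Assumption 4.1 holds with $B=(n+1)^2$. Since $d^\pi\ge\rho/H$, Assumption 4.2 holds with $C=200(n+1)H$. Moving forward is never worse than terminating, which gives Assumption 4.3.

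**The gate is rarely rewarded.** Fix $\theta=(t,y)$, and let $\sigma_v(\theta)$ be the probability that $\pi_\theta$ reaches the goal from $g_v$. Put $M=\langle v,y\rangle/n$. By Hoeffding's inequality, $|M|\le\|y\|_\infty/2$ except with probability at most $2e^{-n/8}$ over $v$.

On this event, the largest logit of a terminating action at the gate is
$$\max_i|y_i-v_iM|\ge\|y\|_\infty-|M|\ge|M|.$$
The logit of *enter* is $M-\sum_ht_h$. Its probability is therefore at most $\min\{1,e^{-\sum_ht_h}\}\le e^{-\sum_ht_h/2}$. Hence
$$\sigma_v(\theta)\le\prod_{h=1}^n e^{-t_h/2}\frac{e^{t_h}}{1+e^{t_h}}=\prod_{h=1}^n\frac1{2\cosh(t_h/2)}\le2^{-n}.\tag{10}$$

**Conclusion.** Let $O_0$ answer $\perp$ whenever the episode starts at the gate, and answer truthfully otherwise. This oracle does not depend on $v$. Its distance from $O_v$ is at most $\sigma_v(\theta)$, whose expectation is at most $\alpha=3e^{-n/8}$.

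When (10) holds, $J_v(\pi_\theta)\le0.005+2^{-n}\le0.01$. So we may take $\beta=2e^{-n/8}$ in Proposition 4.4. ∎

## F Proof of Theorem 4.11

Let $n$ be even, and let $\|y\|_{\mathbb T}$ be the distance from $y$ to the nearest integer. Set
$$P_0=100n^2,\qquad L=4nP_0,\qquad U_0=2P_0/25,\qquad\omega=\frac1{4(P_0+1)}.$$
Let $\mathcal Z=\{-L,\dots,L\}^n$ and $U=\langle v,z\rangle$.

**Step 1: converting an LWE sample.** Given a sample $(u,b)$ with entries in $\{0,\dots,q-1\}$, proceed as follows.

1. Draw $P$ uniformly from $\{P_0,\dots,2P_0\}$, and put $R=\lceil(L+1)/P\rceil$.
2. Draw all $j_i\in\{0,\dots,P-1\}$ and $l_i\in\{-R,\dots,R-1\}$ independently and uniformly. Set $z_i=\lfloor(Pu_i+j_i)/q\rfloor+Pl_i$.
3. If $z\notin\mathcal Z$, output $\perp$ and stop.
4. If $\|b/q\|_{\mathbb T}\ge1/6$, output $(z,+)$. If $\|b/q\|_{\mathbb T}\le1/50$, output $(z,-)$ with probability $\omega$. In all other cases output $\perp$.

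Let $\nu_\pm(z)$ be the probability of the output $(z,\pm)$.

Given $P$, the vector $z$ is uniform on $\{-PR,\dots,PR-1\}^n$. We have $L<PR\le L+P$ and $P\le L/(2n)$. So each point of $\mathcal Z$ has conditional probability between $1/(2|\mathcal Z|)$ and $1/|\mathcal Z|$.

Also $\|z_i/P-u_i/q\|_{\mathbb T}\le\max(1/P,1/q)\le1/(100n)$. For a true LWE sample, it follows that always
$$\|b/q-U/P\|_{\mathbb T}\le1/50.\tag{11}$$

**Step 2: the sign pattern.** We claim that, for true LWE samples,
$$\nu_+(z)=0\ \text{ if }|U|\le U_0,\qquad\nu_+(z)\ge2\nu_-(z)\ \text{ if }|U|>U_0.\tag{12}$$
If $|U|\le U_0$, then (11) gives $\|b/q\|_{\mathbb T}\le1/10$, which proves the first part.

Now suppose $|U|>U_0$ and $\nu_-(z)>0$. By (11), some $P$ has $\|U/P\|_{\mathbb T}\le1/25$. Since $|U|/P>1/25$, this forces $|U|\ge0.96P_0$.

As $P$ runs from $P_0$ to $2P_0$, the number $|U|/P$ therefore decreases by at least $0.48$, in steps of at most $nL/P_0^2=0.04$. The set $\{y:\|y\|_{\mathbb T}<0.2\}$ consists of intervals of length $0.4$ separated by gaps of length $0.6$. So some $P$ has $\|U/P\|_{\mathbb T}\ge0.2$, and for this $P$ the label is always $+$ by (11). Hence
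$$\nu_+(z)\ge\frac1{2|\mathcal Z|(P_0+1)}=\frac{2\omega}{|\mathcal Z|}\ge2\nu_-(z).$$

For uniform $z\in\mathcal Z$, the variable $U$ is a difference of two i.i.d. variables with at most $nL+1$ values each. So $\mathbb P(U=0)\ge1/(nL+1)$. With (11), this gives
$$\sum_{z:\,U=0}\nu_-(z)\ge\xi:=\frac{\omega}{2(nL+1)}.\tag{13}$$

**Step 3: the problem.** Put $\lambda=1/(2n^2L^2)$, $c=\lambda/2$ and $g(z)=\lambda(U^2-U_0^2-\tfrac12)$. Since $U$ and $U_0$ are integers, $c\le|g|\le1/2$.

The states are the $z$ with $\nu_+(z)\ne\nu_-(z)$. By (12), both probabilities vanish at every other $z$. Define
$$\rho(z)=c\,\frac{\nu_+(z)-\nu_-(z)}{g(z)},\qquad\bar r(z,a)=\frac{c\,\nu_a(z)}{\rho(z)}.$$
By (12), $\rho(z)>0$ and $0\le\bar r\le2|g|\le1$. Since $|g|\ge c$, the total mass of $\rho$ is at most $1$. Give the remaining mass to one extra state with a single action and zero reward. At $z$, action $a\in\{+,-\}$ earns a Bernoulli reward with mean $\bar r(z,a)$, and the episode ends.

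Take $\phi(z,+)=(1,\,zz^\top/(nL^2))/\sqrt2$ and $\phi(z,-)=0$. Then
$$\bar r(z,+)-\bar r(z,-)=g(z)=w^\top\phi(z,+),\qquad w=\sqrt2\lambda\big(-U_0^2-\tfrac12,\ nL^2vv^\top\big),$$
and $\|w\|\le1$. The problem has one step, so it is $(1,1)$-benign.

**Step 4: the distinguisher.** A query $\pi$ reveals the rewarded pair $(z,a)$ with probability $c\,\nu_a(z)\pi(a|z)$. We can simulate this without knowing $v$. Generate $(z,a)$ by Step 1 and draw an action from $\pi(\cdot|z)$. If that action equals $a$, report the pair with probability $c$. In every other case report $\perp$.

Suppose a method as in the theorem exists. Run it on this simulation, within its time bound, and let $\hat\pi$ be its output (any fixed policy if it produces none). Define
$$S(\pi)=\sum_z\pi(-|z)\big(\nu_-(z)-\nu_+(z)\big).$$
Polynomially many fresh samples estimate $S(\hat\pi)$ to within $\xi/8$, with probability $1-o(1)$.

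For true LWE samples, $J(\pi)=c\,(\sum_z\nu_+(z)+S(\pi))$. By (12) and (13), $\max_\pi S(\pi)\ge\xi$. Since $c\xi=\Theta(n^{-14})$, an $n^{-15}$-optimal policy has $S\ge\xi/2$ for large $n$. So $S(\hat\pi)\ge\xi/2$ with probability at least $2/3$.

For uniform samples, $b$ is independent of $z$, and $\mathbb P(\|b/q\|_{\mathbb T}\ge1/6)\ge1/2>\omega$. Then $\nu_+\ge\nu_-$ everywhere, so $S(\pi)\le0$ for every policy.

Comparing the estimate of $S(\hat\pi)$ with $\xi/4$ thus distinguishes the two cases with advantage $2/3-o(1)$. This contradicts Assumption 4.10. ∎
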